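**A short proof of Ricceri's extension of the Borenshtein–Shul'man minimax theorem**

Claude

*Autonomous unpublished manuscript*

Let $f$ be a real function on a product $X\times I$ of non-empty sets. A minimax theorem gives hypotheses under which

$$\sup_{\lambda\in I}\inf_{x\in X}f(x,\lambda)=\inf_{x\in X}\sup_{\lambda\in I}f(x,\lambda)\ .\tag{1}$$

The left-hand side never exceeds the right-hand one, so the task is to exclude a gap between them. A general survey is [6]. For results based on the uniqueness of global minima, see [4].

This note concerns the case where $I$ is an interval and convexity in $x$ is replaced by the absence of non-global local minima. Borenshtein and Shul'man proved the following theorem of this kind. We quote it, and the next one, through [3].

THEOREM A ([1], Theorem 1). – *Equality (1) is true when $X$ is a compact metric space, $I$ is a real interval, $f$ is continuous on $X\times I$ and concave in $\lambda$, and no function $f(\cdot,\lambda)$ has a non-global local minimum.*

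Saint Raymond then removed the joint continuity.

THEOREM B ([5], Theorem 1). – *In Theorem A, instead of continuity on $X\times I$, it is enough that $f$ be continuous in $\lambda$ and lower semicontinuous in $x$.*

Ricceri [3] extended both results to quasi-concave functions and general topological spaces, with a compactness assumption on a single sublevel set. Our purpose is to give a short, self-contained proof of his theorem in its full generality. It consists in maximizing one function: the distance from a fixed parameter $\lambda_0$ to the interval on which $f(x,\cdot)$ exceeds a given level.

For a topological space $(X,\tau)$, let $\tau_s$ be the topology whose closed sets are the sequentially $\tau$-closed sets. Thus a topology $\tau_1$ is weaker than $\tau_s$ exactly when every $\tau_1$-closed set is sequentially $\tau$-closed. A function $\varphi$ on an interval is quasi-concave when all the sets $\{\varphi>r\}$ are intervals, possibly empty. Local minima need not be strict, and no separation axiom is assumed.

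Here is the statement to be proved.

THEOREM 1 (Ricceri [3], Theorem 1). – *Consider a topological space $(X,\tau)$, a topology $\tau_1$ on $X$ weaker than $\tau_s$, and a real interval $I$. Equality (1) is true for every $f:X\times I\to\mathbf R$ with these three properties:*

*$(c_1)$ all the functions $f(x,\cdot)$ are continuous and quasi-concave;*

*$(c_2)$ all the functions $f(\cdot,\lambda)$ are $\tau_1$-lower semicontinuous, and their $\tau_1$-local minima are global;*

*$(c_3)$ the set $\{x\in X: f(x,\lambda_0)\le\rho\}$ is sequentially $\tau$-compact for some $\lambda_0\in I$ and some $\rho>\sup_{\lambda\in I}\inf_{x\in X}f(x,\lambda)$.*

The only tool is the classical Weierstrass theorem. Since two topologies are involved, we include its usual proof.

PROPOSITION 1. – *With $\tau,\tau_1$ as above, a $\tau_1$-upper semicontinuous function $d:X\to\mathbf R$ has a maximum on every non-empty sequentially $\tau$-compact set $K$.*

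PROOF. Take a maximizing sequence in $K$ which $\tau$-converges to a point $x^*\in K$. For each $c<\sup_K d$, the set $\{d\ge c\}$ contains a tail of the sequence and is $\tau_1$-closed, hence sequentially $\tau$-closed. So it contains $x^*$, and therefore $d(x^*)=\sup_K d$. △

*Proof of Theorem 1.* Suppose that (1) fails, and choose a real number $r\le\rho$ strictly between its two sides. Set

$$K=\{x\in X: f(x,\lambda_0)\le r\}\ ,\qquad J(x)=\{\lambda\in I: f(x,\lambda)>r\}\quad(x\in X)\ .$$

By the choice of $r$, all these sets are non-empty. Each $J(x)$ is an interval, by $(c_1)$. The set $K$ is sequentially $\tau$-compact, being a $\tau_1$-closed subset of the set in $(c_3)$.

The function

$$d(x)=\operatorname{dist}(\lambda_0,J(x))$$

is $\tau_1$-upper semicontinuous because, for every real $c$, the set

$$\{x: d(x)<c\}=\bigcup_{\lambda\in I,\ |\lambda-\lambda_0|<c}\{x: f(x,\lambda)>r\}$$

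is $\tau_1$-open. By Proposition 1, $d$ has a maximum on $K$, at some point $x^*$. Since $d$ is non-negative and vanishes outside $K$, the point $x^*$ maximizes $d$ on all of $X$.

As $x^*\in K$, the interval $J(x^*)$ misses $\lambda_0$. Reversing the orientation of the real line if necessary, we may assume that it lies to the right of $\lambda_0$. Put

$$\lambda^*=\inf J(x^*)=\lambda_0+d(x^*)$$

and pick any $\mu\in J(x^*)$. Then $\lambda_0\le\lambda^*\le\mu$, so $\lambda^*\in I$. The continuous function $f(x^*,\cdot)$ is at most $r$ at $\lambda_0$ and on $]\lambda_0,\lambda^*[$, whence

$$f(x^*,\lambda^*)\le r\ .\tag{2}$$

The set $U=\{x: f(x,\mu)>r\}$ is a $\tau_1$-open neighbourhood of $x^*$. For $x\in U$, the maximality of $d(x^*)$ gives

$$\inf J(x)\le\lambda_0+d(x)\le\lambda^*\le\mu\in J(x)\ .$$

Hence $\lambda^*$ lies in the closure of the interval $J(x)$, and the continuity of $f(x,\cdot)$ yields

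$$f(x,\lambda^*)\ge r\quad\text{for all }x\in U\ .\tag{3}$$

By (2) and (3), $x^*$ is a $\tau_1$-local minimum of $f(\cdot,\lambda^*)$ with value $r$. It is not global, since $\inf_X f(\cdot,\lambda^*)<r$ by the choice of $r$. This is incompatible with $(c_2)$. △

REMARK 1. – The closest earlier argument, and the only other proof of Theorem 1 known to us, is the original one in [3]. Two ideas used above are Ricceri's: to produce a local minimum at a level inside the minimax gap, and to find it where an endpoint of $J(x)$ is extremal.

His proof first invokes Proposition 2 of [2] to obtain a compact interval $[a,b]$ meeting every $J(x)$. It then studies the two endpoint functions of $J(x)\cap[a,b]$, treating $a<\lambda_0<b$, $\lambda_0=b$ and $\lambda_0=a$ separately, with subcases. This shows that a certain multifunction is not lower semicontinuous, and a further proposition turns that failure into a local minimum.

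The simplification here comes from maximizing $d$. This function is finite without any truncation, so the result of [2] is not needed. The cases created by the endpoints $a$ and $b$ disappear with the truncation. Finally, the neighbourhood $U$ is explicit, so no semicontinuity of multifunctions is involved.

REMARK 2. – To reach (2) and (3) we used only the following facts:

- each $J(x)$ is a non-empty interval, open in $I$;
- each set $\{\lambda: f(x,\lambda)\ge r\}$ is closed in $I$;
- each set $\{x: f(x,\lambda)\le r\}$ is $\tau_1$-closed;
- $K$ is non-empty and sequentially $\tau$-compact.

For $r=0$ these are the hypotheses of Theorem 3 of [3]. The same lines therefore prove that result too, including its additional conclusion $x^*\in K$.
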